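\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ew}{\mathsf E}
\newcommand{\Gram}{\mathsf D}
\newcommand{\Poly}{\operatorname{Poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hQ}{\widehat Q}

\title[Repeated Quenched Growth]{Repeated Quenched Growth of Normal Matrices and Dipole Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Quenched growth adds a batch of $M$ eigenvalues to a frozen normal-matrix
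spectrum. We repeat this step, freezing every batch, until the number of
points has grown from $N$ to about $TN$. We ask whether the final spectrum
remembers how it was grown.
For a regular analytic droplet flow and $\sqrt{N\log N}\ll M\ll N$, we prove
that it does. Smooth linear statistics deviate from their Laplacian-growth
values by an explicit deterministic term of order $(N/M)\log(M^2/N)$.
The correction is that of a uniform dipole layer on each former boundary,
with a strength that does not depend on the confining potential.
For the Gaussian weight and $M$ at most a small multiple of $\sqrt N$, we
prove that the sum of the squared moduli falls short of its equilibrium value
by an amount between $c\sqrt N$ and $C\sqrt{N\log N}$, with probability
tending to one.
\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a large random normal matrix is a planar Coulomb gas that
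occupies a droplet. When the rank increases and the weight is kept fixed,
the droplet evolves by Laplacian growth \cite{ABWZ,HM}. At every rank the gas
is in equilibrium, and its smooth linear statistics stay within $O(1)$ of
their continuum values \cite{AHM2}.

Alekseev \cite{Ale} introduced a different rule, \emph{quenched growth}.
The $N$ existing eigenvalues are frozen, and $M$ new ones are sampled in
their electrostatic field. He proved that one such batch follows harmonic
measure when $\log N\ll M\ll N$, and left the study of successive batches
open.

We iterate this rule until the number of points is about $TN$. To first
order the result is again Laplacian growth. Our question concerns the next
order. Is the spectrum built in this way an equilibrium spectrum, or does it
retain a record of the batches?

Our main result identifies this record. Suppose that the droplets $D_t$,
$1\le t\le T$, are regular and analytic, and that
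\[
	\sqrt{N\log N}\ll M\ll N .
\]
For a smooth test function $f$, the sum of $f$ over the final spectrum differs
from its continuum value by
\[
	-\frac NM\log\frac{M^2}{N}\,
	\biggl(\frac1{4\pi}\int_1^T\!\oint_{\partial D_t}
	\partial_{\mathbf n}f\,d\ell\,dt+o(1)\biggr)
\]
in probability, where $\mathbf n$ is the outer normal. Each batch thus leaves
a dipole layer on the boundary that it covers. The layer is uniform in
arclength, although the batch itself is distributed by harmonic measure.
Its strength $\log(M^2/N)$ is the logarithm of the number of points in a disk
whose diameter is the thickness of one layer. In particular, the grown
spectrum can be distinguished from an equilibrium spectrum by a single linear
statistic.

Smaller batches do not restore equilibrium. For the Gaussian weight and
$M\le c_0\sqrt N$, including growth by one eigenvalue at a time, we show that
the deviation of $\sum|x|^2$ has order $\sqrt N$, up to a factor
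$\sqrt{\log N}$.

Earlier work on sequential constructions that we know of gives first-order
laws. The case $M=1$ is a weighted variant of the random Leja points of
Pouchol \cite{Pou}, who proved equidistribution on compact sets. Greedy
energy points in an external field were studied by L\'opez Garc\'ia
\cite{LG}. We know of no earlier second-order result for quenched growth
over many batches.

The proof combines several known methods. We use the orthogonal-polynomial
asymptotics of Hedenmalm and Wennman \cite{HW}, and the
$\bar\partial$-method with a subharmonic minorant, as in \cite{AHM1}.
Determinantal formulas for averaged ratios of characteristic polynomials are
standard; see \cite{AP} for complex ensembles. Our extremal problem is modelled
on that of Szeg\H{o} \cite{Sze}. The local density estimate uses Tian's peak
functions \cite{Tian}. The local lower bound uses the second-moment method of
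multiplicative chaos, developed for equilibrium normal matrices by Lambert
\cite{Lam} and by Bourgade, Dubach, Hartung and Keles \cite{BDHK}. Those
results do not cover a frozen spectrum that is out of equilibrium, so we
prove the estimate that we need.

Section~\ref{sec:rule} defines repeated growth. The second-order law is stated
in Section~\ref{sec:theorem} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:gauss} treats small batches for the Gaussian weight, and
Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{app:local} contains the local estimates inside one layer.

\section{The normal-matrix ensemble and repeated quenched growth}\label{sec:rule}

We use the normalizations of \cite{Ale}:
\[
	dA=\pi^{-1}dx\,dy,\qquad \Delta=\partial\bar\partial,\qquad
	d\lambda_N=e^{-2NQ}dA .
\]
The norm of $L^2(\lambda_N)$ is $\|\cdot\|$. Its orthonormal polynomials are
$\phi_k$, and $h_k$ is the squared norm of the monic orthogonal polynomial of
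degree $k$. The space of polynomials of degree less than $k$ is $\Poly_{<k}$.
For a measure $\sigma$, the $k$-point \emph{polynomial ensemble} of $\sigma$
has law proportional to $\prod_{a<b}|z_a-z_b|^2\prod_ad\sigma(z_a)$.
The rank-$n$ equilibrium law $\Prob_n$ is the $n$-point ensemble of
$\lambda_N$.

\subsection{The droplet flow}
Fix $T>1$. We assume that $Q$ is $t$-admissible for each $t\in[1,T]$, in the
sense of \cite{HW}. This means that $Q\in C^2(\C)$, that
$\liminf_{z\to\infty}Q(z)/\log|z|>T$, and that $Q$ is real analytic and
strictly subharmonic near $D_T$. In addition, each droplet $D_t$ is the full
coincidence set of the obstacle problem and is bounded by a smooth Jordan
curve.

For $t$ in a neighborhood of $[1,T]$, the curves $\partial D_t$ then form a
smooth flow of analytic curves, with normal velocity bounded above and below
\cite{HM,HW}. Put
\[
	\mu_t=2\Delta Q\,\mathbf 1_{D_t}dA,\qquad
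	U_t(z)=\int\log|z-x|\,d\mu_t(x),\qquad \hQ_t=U_t+C_t,
\]
where the constant $C_t$ is chosen so that $\hQ_t=Q$ on $D_t$. Locally,
$Q-\hQ_t\asymp\dist(\cdot,D_t)^2$. Let $\omega_t$ be harmonic measure on
$\partial D_t$ seen from infinity. Let $g_t$ be the exterior Green function
with pole at infinity, extended by zero to $D_t$. The growth law is
\begin{equation}\label{eq:flow}
	\partial_t\mu_t=\omega_t,\qquad \partial_t\hQ_t=g_t ;
\end{equation}
see \cite{HM} and \cite[Section~4.1 and Appendix~A]{Ale}.

\subsection{Freezing every batch}
For a finite configuration $X$ with $n=Nt$ points, write
\[
	q_X(z)=\prod_{x\in X}(z-x),\qquad
	\nu_X=\sum_{x\in X}\delta_x-N\mu_t,\qquad
	v_X=\log|q_X|^2-2NU_t .
\]
The field $v_X$ is the potential of the excess charge:
$\nu_X(f)=\int v_X\,\Delta f\,dA$ for $f\in C_c^2(\C)$.

Let $J=\lfloor(T-1)N/M\rfloor$, $n_j=N+jM$ and $t_j=n_j/N$.
We sample $X_0$ from $\Prob_N$. Given the past, the batch $Z_j$ is the
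$M$-point ensemble of $|q_{X_{j-1}}|^2\lambda_N$, and $X_j=X_{j-1}\cup Z_j$.
We call $(X_j)_{j\le J}$ \emph{repeated quenched growth}, and abbreviate
$v_j=v_{X_j}$ and $\nu_j=\nu_{X_j}$.

By \cite[Proposition~2.2]{Ale}, each batch is the determinantal process of the
space $q_{X_{j-1}}\Poly_{<M}$. Its intensity is therefore at most that of
$\Prob_{n_j}$. Its partition function is at least
$M!\prod_{n_{j-1}\le k<n_j}h_k$ \cite[Section~4.1]{Ale}. Multiplying these
bounds gives
\begin{equation}\label{eq:density-bound}
	\Prob(X_J\in\cdot\,)\le n_J!\;\Prob_{n_J}(\cdot).
\end{equation}
This factor is invisible on the large-deviation scale $N^2$, which explains
why the first-order limit is unchanged.

\section{The second-order law for many batches}\label{sec:theorem}

Define the \emph{age} of a point of the final droplet by
\[
	a_T(z)=\int_1^T\mathbf 1_{D_t}(z)\,dt .
\]
The theorem says that the excess potential at a point is proportional to its
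age.

\begin{theorem}[Second-order law for repeated quenched growth]\label{thm:main}
Let $Q$ be $t$-admissible for every $t\in[1,T]$, and let $M=M_N$ satisfy
\[
	\frac{M^2}{N\log N}\longrightarrow\infty,\qquad \frac MN\longrightarrow0 .
\]
Then
\begin{equation}\label{eq:main-field}
	\frac{M}{N\log(M^2/N)}\,v_J\longrightarrow-a_T
\end{equation}
in $L^1_{\mathrm{loc}}(\C)$, in probability. Consequently, for every
$f\in C_c^2(\C)$,
\begin{equation}\label{eq:main}
	\frac{M}{N\log(M^2/N)}
	\biggl(\sum_{x\in X_J}f(x)-N\int f\,d\mu_{t_J}\biggr)
	\longrightarrow-\int_1^T\!\!\int_{D_t}\Delta f\,dA\,dt
\end{equation}
in probability.
\end{theorem}

Green's formula gives
$\int_{D_t}\Delta f\,dA=(4\pi)^{-1}\oint_{\partial D_t}\partial_{\mathbf n}f\,d\ell$,
which is the dipole form stated in the introduction.

\begin{remark}[Gaussian weight]
For $Q=|z|^2/2$, the right side of \eqref{eq:main} equals
$\bar f(1)+\int_1^T\bar f(t)\,dt-T\bar f(T)$, where $\bar f(t)$ is the mean of
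$f$ on $|z|^2=t$. The grown annulus is uniformly overfilled, the initial
boundary carries extra charge, and the outer boundary is depleted.
\end{remark}

\begin{corollary}[Comparison with equilibrium]\label{cor:singular}
Under the assumptions of Theorem~\ref{thm:main}, the total-variation distance
between the law of $X_J$ and $\Prob_{n_J}$ tends to one.
\end{corollary}
\begin{proof}
Choose $f$ with $\Delta f>0$ on $D_T$. Under $\Prob_{n_J}$, the statistic
$\nu_X(f)$ is $O(\log N)$ in probability. This follows from
\eqref{eq:outside} and \eqref{eq:initial} below, with initial filling $t_J$ in
place of $1$; see \cite{AHM2} for the sharp result. By \eqref{eq:scales},
this is negligible on the scale of \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The change in potential caused by a batch is governed by a weighted extremal
problem for the frozen spectrum. We show that this problem depends, to leading
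logarithmic order, only on the most recent layer, and that its value is
$M^2/N$. The upper bound comes from reflecting the field across the boundary.
The lower bound comes from the peaks of the field inside that layer.

Throughout, we write
\begin{equation}\label{eq:scales}
	w=\frac MN,\qquad \Lambda=Nw^2=\frac{M^2}N,\qquad L=\log\Lambda,
	\qquad\text{so that}\quad \frac{w\log N}{L}\longrightarrow0 .
\end{equation}
The limit follows from $\log N=L+2\log(1/w)$. We also put
$\eta=(A\log N/N)^{1/2}$, where $A$ is a large constant. Then $\eta=o(w)$, and
$e^{-c\Lambda}$ is smaller than every power of $N$.

A point $z$ is \emph{$\epsilon$-deep} in $D_t$ if $B(z,\epsilon)\subset D_t$.
We denote harmonic measure of $D_t$ at $z$ by $\varpi_{t,z}$. Fix a smooth
radial probability density $\chi'$, relative to $dA$, supported in $B(0,1/2)$.
Put $\chi=\chi'*\chi'$, let $\chi_r$ be its rescaling to $B(0,r)$, and set
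\[
	\ell_{z,r}=\chi_r*\log|\cdot-z|^2\ \ge\ \log|\cdot-z|^2 .
\]
Constants may depend on $Q$, $T$, $A$ and $\epsilon$. They do not depend on
$N$, $M$, the step, or the frozen configuration.

\subsection{The orthogonal-polynomial input}
Let $t=k/N$ be in a small neighborhood of $[1,T]$. Let $\varphi_t$ be the
exterior conformal map, and let $\mathcal Q_t$ be the bounded holomorphic
function off $D_t$ with real part $Q$ on $\partial D_t$.
The main theorem of \cite{HW} gives the expansion
\[
	\phi_k\sim N^{1/4}\sqrt{\varphi_t'}\,\varphi_t^k\,e^{N\mathcal Q_t}
	\bigl(\mathcal B_{0,t}+N^{-1}\mathcal B_{1,t}+\cdots\bigr)
\]
to every order, uniformly in $t$. It holds pointwise off $D_t$. It also holds
in $L^2(\lambda_N)$ after multiplying the right side by a cutoff that equals
one near the closure of the exterior. The function $\mathcal B_{0,t}$ is
bounded away from zero, and $|\mathcal B_{0,t}|^2=(\Delta Q/\pi)^{1/2}$ on
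$\partial D_t$. We use three consequences:
\begin{gather}
	h_k\asymp N^{-1/2}e^{-2NC_t},\qquad
	|\phi_k|^2\asymp N^{1/2}e^{2N\hQ_t}\quad\text{off }D_t,\label{eq:H1}\\
	|\phi_k|^2e^{-2NQ}\le CN^{1/2}e^{-cN\dist(\cdot,\partial D_t)^2}+CN^{-300}
	\quad\text{near }D_T,\label{eq:H2}\\
	\int f|\phi_k|^2d\lambda_N=\omega_t(f)+O(\|f\|_{C^2}/N).\label{eq:H3}
\end{gather}
The last follows from Laplace's method in the normal variable. The terms of
order $N^{-1/2}$ are odd and integrate to zero.

The weighted submean inequality and the maximum principle \cite[Section~2]{HW}
show that every polynomial $p$ of degree at most $Nt$ satisfies
\begin{equation}\label{eq:BW}
	|p|^2\le CN e^{2N\hQ_t}\int_{D_{t+\eta}}|p|^2d\lambda_N
	\qquad\text{on }\C .
\end{equation}
For large $A$, the fraction of $\|p\|^2$ outside $D_{t+\eta}$ is therefore at
most $N^{-100}$. For a configuration $X$ of $n=Nt$ points, \eqref{eq:H1} gives
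\begin{equation}\label{eq:W}
	W_X:=\frac{|q_X|^2e^{-2NQ}}{h_n}
	\asymp N^{1/2}\exp\{v_X-2N(Q-\hQ_t)\}.
\end{equation}

\subsection{Polynomials that vanish on the frozen spectrum}
Put $B=14$. We call a configuration $X$ of $Nt$ points \emph{good} if
\[
	X\subset D_{t+\eta},\qquad v_X\le B\log N\ \text{ on }\C,\qquad
	v_X\ge-B\log N\ \text{ off }D_{t+3\eta}.
\]
Until Section~\ref{sec:combine} we study one step. Fix $t=t_j$, $s=t-w$,
$n=Nt$, and a good configuration $Y$ of $Ns$ points. Set
\[
	\Omega=D_{t+\eta},\qquad \sigma=|q_Y|^2\mathbf 1_\Omega\lambda_N .
\]
Let $Z$ be the $M$-point ensemble of $\sigma$, with expectation $\Ew$. This is
the quenched batch conditioned to lie in $\Omega$, an event whose complement
has probability $O(N^{-99})$. We write $X=Y\cup Z$, $v=v_X$, $\nu=\nu_X$,
$W=W_X$ and $u=v_X-v_Y$.

\begin{lemma}[Correction to a vanishing polynomial]\label{lem:glue}
Let $f$ be smooth and of polynomial growth. Suppose that $f$ vanishes on
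$D_{s+5\eta}$ and that $\bar\partial f$ is supported in $D_t$. If $A$ is
large, there is a polynomial $P$ such that
\[
	q_YP-f=O(|z|^{n-2})\quad\text{at infinity},\qquad
	\|q_YP-f\|^2\le CN^{-1}\|\bar\partial f\|^2 .
\]
The same holds in $L^2(e^\psi\lambda_N)$ if $\psi$ is smooth, supported in
$D_t\setminus D_s$, and $\sup|\Delta\psi|=o(N)$.
\end{lemma}
\begin{proof}
Choose a cutoff $\theta$ on the scale $\eta$, equal to $0$ on $D_{s+4\eta}$
and to $1$ off $D_{s+5\eta}$. Put
\[
	\widetilde\Phi=2N(\hQ_t-U_s)-\theta v_Y-(1-\theta)B\log N .
\]
Since $Y$ is good, $\widetilde\Phi\le2NQ-\log|q_Y|^2$, with equality on
$D_t\setminus D_{s+5\eta}$. Off $D_{s+3\eta}$, the function $v_Y$ is harmonic
and bounded by $B\log N$. The cutoff terms therefore contribute at most
$C_1\eta^{-2}\log N=C_1N/A$ to the Laplacian, with $C_1$ independent of $A$.
This contribution is supported in $D_t\setminus D_s$. Hence $\widetilde\Phi$ is
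subharmonic, and $\Delta\widetilde\Phi\ge cN$ on $D_t\setminus D_s$.

H\"ormander's estimate \cite{Hor} gives a solution of
$\bar\partial y=\bar\partial f/q_Y$ with
\[
	\|q_Yy\|^2\le\int|y|^2e^{-\widetilde\Phi}dA
	\le\int\frac{|\bar\partial f/q_Y|^2}{\Delta\widetilde\Phi}
	e^{-\widetilde\Phi}dA\le\frac CN\|\bar\partial f\|^2 .
\]
At infinity, $\widetilde\Phi=2M\log|z|+O(1)$, so $y=O(|z|^{M-2})$. We take
$P=f/q_Y-y$. For the last assertion, use $\widetilde\Phi-\psi$.
\end{proof}

Apply the lemma to $\phi_k$ times a cutoff that vanishes on $D_{s+5\eta}$ and
equals one off $D_{s+6\eta}$. By \eqref{eq:H2}, for large $A$ we obtain
polynomials $P_k$ with
\begin{equation}\label{eq:Pk}
	\|q_YP_k-\phi_k\|\le N^{-100},\qquad N(s+7\eta)\le k\le n .
\end{equation}
Here $\deg P_k<M$ for $k<n$. The polynomial $F=q_YP_n$ has the same degree and
leading coefficient as $\phi_n$. By \eqref{eq:BW}, it satisfies the pointwise
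bounds \eqref{eq:H1} and \eqref{eq:H2}, with $N^{-100}$ in place of $N^{-300}$.

Write $h_k(\sigma)$ for the monic squared norms in $L^2(\sigma)$, and
$K_k^\sigma(z)$ for the diagonal of the reproducing kernel of $\Poly_{<k}$.
The extremal property of monic norms, \eqref{eq:BW} and \eqref{eq:Pk} give
\begin{equation}\label{eq:norms}
	\tfrac12h_n\le h_M(\sigma)\le2h_n,\qquad
	h_{M-1}(\sigma)\ge\tfrac12h_{n-1}\ge ch_n .
\end{equation}
The intensity of $Z$ on $\Omega$ is
$\rho=K_M^\sigma|q_Y|^2e^{-2NQ}$. We use this formula to define $\rho$ on all
of $\C$. By \eqref{eq:BW}, its integral off $\Omega$ is negligible.

\subsection{Ratios of characteristic polynomials}
Let $\Gram_k(\sigma)$ be the Gram determinant of $1,x,\dots,x^{k-1}$. We use
\begin{equation}\label{eq:Heine}
	\Ew\prod_{x\in Z}f(x)=\frac{\Gram_M(f\sigma)}{\Gram_M(\sigma)},\qquad
	\Gram_M(|\cdot-z|^2\sigma)=\Gram_{M+1}(\sigma)K^\sigma_{M+1}(z).
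\end{equation}
The first is Heine's formula. For the second, compute $\Gram_{M+1}$ in the
basis $(x-z)^k$. The squared distance from $1$ to the span of the other basis
elements is $1/K^\sigma_{M+1}(z)$. In particular,
\begin{equation}\label{eq:one-point}
	\Ew|q_Z(z)|^2=h_M(\sigma)K^\sigma_{M+1}(z).
\end{equation}

\begin{lemma}[Ratio bound]\label{lem:ratio}
Let $\zeta\notin D_{t+2\eta}$ lie in a fixed bounded set, and put
$\delta=\dist(\zeta,D_t)$. For every $z$,
\begin{equation}\label{eq:ratio}
	\Ew\bigl[W(z)e^{-v(\zeta)}\bigr]
	\le C|F(z)|^2e^{-2NQ(z)}+C\frac{|z-\zeta|^2}{\delta}\rho(z),
	\qquad \Ew e^{-v(\zeta)}\le\frac C\delta .
\end{equation}
\end{lemma}
\begin{proof}
Put $\tilde\sigma=|\cdot-\zeta|^{-2}\sigma$, $K=K^{\tilde\sigma}_{M+1}$ and
$P=P_n$. Two applications of \eqref{eq:Heine} give
\[
	\Ew|q_Z(z)/q_Z(\zeta)|^2=K(z)/K(\zeta).
\]
Let $\deg p\le M$ and $\|p\|_{\tilde\sigma}=1$. Write
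$p=\alpha P+(\cdot-\zeta)p_1$, with $\alpha=p(\zeta)/P(\zeta)$ and
$\deg p_1<M$. Set $\beta^2=K(\zeta)/|P(\zeta)|^2$. Then $|\alpha|\le\beta$ and
$1\le\beta\|P\|_{\tilde\sigma}$, so
$\|p_1\|_\sigma\le2\beta\|P\|_{\tilde\sigma}$. Taking the supremum of
$|p(z)|^2$ yields
\begin{equation}\label{eq:ratio-raw}
	|P(\zeta)|^2\,\Ew\Bigl|\frac{q_Z(z)}{q_Z(\zeta)}\Bigr|^2
	\le2|P(z)|^2+8\|P\|_{\tilde\sigma}^2\,|z-\zeta|^2K_M^\sigma(z).
\end{equation}
The density $|F|^2e^{-2NQ}$ is a Gaussian ridge along $\partial D_t$. Thus
\[
	\|P\|^2_{\tilde\sigma}=\int_\Omega\frac{|F|^2d\lambda_N}{|x-\zeta|^2}
	\le C\oint_{\partial D_t}\frac{d\ell(x)}{|x-\zeta|^2}+C\le\frac C\delta .
\]
Also $|F(\zeta)/q_X(\zeta)|^2\asymp e^{-v(\zeta)}/h_n$ by \eqref{eq:H1}.
Multiplying \eqref{eq:ratio-raw} by $|q_Y(z)|^2e^{-2NQ(z)}$ proves the first
bound. For the second, divide \eqref{eq:ratio-raw} by $|z|^{2M}$, let
$z\to\infty$, and use \eqref{eq:norms}.
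\end{proof}

\begin{lemma}[Goodness is preserved]\label{lem:good}
The configuration $X$ is good with probability at least $1-N^{-12}$.
Moreover, $\Ew\sup_\C e^v\le CN^{3/2}$. For each small fixed $c>0$, the variable
$V_c=\sup_{\C\setminus D_{t+c}}|v|$ satisfies $\Ew V_c\le C$, where $C$ depends
on $c$.
\end{lemma}
\begin{proof}
By \eqref{eq:one-point} and \eqref{eq:norms},
$\Ew\int_\Omega W\,dA\le2(M+1)$. Then \eqref{eq:BW} gives the bound on
$\sup e^v$. Off $\Omega$, the function $v$ is harmonic and vanishes at
infinity. The maximum principle and the submean inequality for $e^{-v}$ give
\[
	\Ew\sup_{\C\setminus D_{t+3\eta}}e^{-v}
	\le C\eta^{-2}\int_{D_{t+4\eta}\setminus D_{t+2\eta}}\Ew e^{-v}\,dA\le CN .
\]
Markov's inequality proves the first assertion. Finally, $v$ has mean zero
under $\omega_{t+c/2}$, and $\Ew v^-\le C$ on that curve by \eqref{eq:ratio}.
Hence $\Ew\,\omega_{t+c/2}(|v|)\le C$, and the Poisson formula bounds $V_c$.
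\end{proof}

The same proofs apply to the initial spectrum, with $Y$ empty, $N$ points in
the batch, and $F=\phi_N$. Thus $X_0$ is good with probability $1-O(N^{-12})$.

\subsection{The extremal problem and its upper bound}
For a configuration $X$ of $Nt$ points, define
\[
	S_X(z)=\min\biggl\{\int_{D_{t+w+\eta}}|p|^2W_X\,dA:\ \deg p\le M,\ p(z)=1\biggr\}.
\]
The same definition at filling $s$ gives $S_Y=1/(h_{Ns}K^\sigma_{M+1})$.
Taking $p=1$ shows that $S_Y\le N^{B+1}$. The next lemma explains the role of
this quantity.

\begin{lemma}[The drop in potential]\label{lem:drop}
If $z$ is $\epsilon$-deep in $D_s$, then
\[
	\Ew e^{u(z)}\le\frac C{S_Y(z)},\qquad
	\Ew\,(\chi_{\epsilon/2}*u)(z)\ge-\log S_Y(z)-C .
\]
\end{lemma}
\begin{proof}
On $D_s$ we have $U_t-U_s=C_s-C_t$. Hence \eqref{eq:H1} gives
\begin{equation}\label{eq:u-inside}
	u=\log|q_Z|^2-2N(C_s-C_t)=\log|q_Z|^2-\log(h_n/h_{Ns})+O(1)
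	\quad\text{on }D_s .
\end{equation}
The first bound follows from \eqref{eq:one-point} and \eqref{eq:norms}.
For the second, let $\ell=\ell_{z,\epsilon/2}$ and $\sigma'=e^{-\ell}\sigma$.
Then $\sigma'\asymp\sigma$ and $|\cdot-z|^2\sigma'\le\sigma$. Jensen's
inequality and monotonicity of Gram determinants give
\[
	\Ew\sum_{x\in Z}\ell(x)\ge\log\frac{\Gram_M(\sigma)}{\Gram_M(\sigma')}
	\ge\log\bigl(h_M(\sigma')K^{\sigma'}_{M+1}(z)\bigr)
	\ge\log\bigl(h_M(\sigma)K^{\sigma}_{M+1}(z)\bigr)-C. \qedhere
\]
\end{proof}

From now on, fix $z_0$ and $\epsilon_0$ such that $z_0$ is $\epsilon_0$-deep in
$D_1$. Put $\chi^0=\chi_{\epsilon_0/2}(\cdot-z_0)$.

\begin{proposition}[Upper bound]\label{prop:upper}
If $z$ is $\epsilon$-deep in $D_t$, then
\[
	\Ew\bigl[(\log S_X(z)-L)^+;\ X\text{ good}\bigr]\le C .
\]
\end{proposition}
\begin{proof}
Let $D'=D_{t+3w}$ and $d(x)=\dist(x,\partial D')$. We first bound the total
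depth of the batch. With $G$ the Green function of $D'$, Jensen's formula reads
\[
	2\sum_{x\in Z}G(x,y)=\varpi_{t+3w,y}\bigl(\log|q_Z|^2\bigr)-\log|q_Z(y)|^2 .
\]
Average it against $\chi^0(y)\,dA(y)$. The left side is then at least
$c\sum_Zd(x)$. By \eqref{eq:flow}, on $\partial D'$ we have
\[
	\log|q_Z|^2-2N(C_s-C_t)=v-v_Y+2N\int_s^tg_r\,dr\le v+B\log N+C\Lambda .
\]
Lemma~\ref{lem:good} gives $\Ew v\le C\log N$. Lemma~\ref{lem:drop} gives
$\Ew\int\chi^0u\,dA\ge-C\log N$. With \eqref{eq:u-inside}, we conclude that
\begin{equation}\label{eq:depth}
	\int_\Omega\rho\,d\,dA\le C\Lambda .
\end{equation}

Let $H$ be harmonic in $D'$ with boundary values $v$. Let $x\mapsto x^*$ be the
anticonformal reflection in $\partial D'$. It is defined in a collar
$\{d<2c\}$, where we take $2c<\epsilon$. Choose a cutoff $\theta$ supported in
this collar and equal to one on $\{d\le c\}$. The function
$H(x)-\theta(x)v(x^*)$ vanishes on $\partial D'$. Its Laplacian is supported in
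$\{c\le d\le2c\}$ and is bounded by $CV$, where $V=V_{c'}$ for a small fixed
$c'$. The function itself is therefore bounded by $CV$.

Put $\zeta(x)=x^*$ when $d(x)\le c$. Otherwise, let $\zeta(x)$ be a fixed point
well outside $D_T$. We have shown that
\[
	|H-v\circ\zeta|\le CV\ \text{ on }D',\qquad |H(z)|\le CV .
\]
For $x\in D_{t+w+\eta}$, we have
$|x-\zeta(x)|^2/\dist(\zeta(x),D_t)\le Cd(x)$. Hence \eqref{eq:ratio} and
\eqref{eq:depth} give
\begin{equation}\label{eq:reflected}
	\Ew\,\mathcal I\le C\Lambda,\qquad
	\mathcal I=\int_{D_{t+w+\eta}}We^{-v\circ\zeta}\,dA .
\end{equation}

Choose $p_0$ holomorphic in $D'$ with $|p_0|^2=e^{-H}$. If $X$ is good, then
$|H|\le B\log N$. The domain $D'$ contains $\{g_{t+2w}<cw\}$. Truncating the
Faber series of $p_0$ at degree $M$ therefore approximates it on $D_{t+2w}$
within $Cw^{-1}N^Be^{-cMw}$. Since $Mw=\Lambda$, this error is smaller than
every power of $N$. Using the truncation, normalized at $z$, as a competitor
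gives
\[
	\log S_X(z)\le C+CV+\log(1+\mathcal I).
\]
The proposition follows from \eqref{eq:reflected} and Lemma~\ref{lem:good}.
\end{proof}

\subsection{The lower bound}
We need two facts about the newest layer. The first is that its mean potential
is not depressed.

\begin{lemma}[Mean potential in the layer]\label{lem:mean}
Let $s\le r\le t$, and let $z$ be $\epsilon$-deep in $D_r$. Then
$\Ew\,\varpi_{r,z}(v)\ge-C\log N$. If $r\ge s+7\eta$, then
$\Ew\,\varpi_{r,z}(v)\ge-C$.
\end{lemma}
\begin{proof}
Let $\widetilde G$ be the Green function of $D_r$ with pole at $z$, continued
by reflection to a fixed neighborhood of $D_r$. On that neighborhood,
\[
	\int\log|x-\xi|\,d\varpi_{r,z}(\xi)=\Psi(x)+\gamma(x),\qquad
	\Psi=\log|\cdot-z|+\widetilde G,\quad \gamma=(-\widetilde G)^+ .
\]
Thus $\varpi_{r,z}(v)=2\nu(\Psi)+2\nu(\gamma)$. The function $\Psi$ is
harmonic. Cutting it off at a fixed distance from $D_t$ shows that
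$|\nu(\Psi)|\le CV_c$.

The function $\gamma$ is nonnegative and vanishes on $D_r$. By \eqref{eq:flow},
\[
	\Ew\,\nu(\gamma)\ge\int_\Omega\gamma\rho\,dA
	-N\int_r^t\omega_{y}(\gamma)\,dy .
\]
Put $r'=\max(r,s+7\eta)$. By \eqref{eq:Pk} and \eqref{eq:BW}, the polynomials
$P_k$ with $Nr'\le k<n$ have Gram matrix $I+O(N^{-40})$ in $L^2(\sigma)$, in
operator norm. Bessel's inequality gives
\[
	\rho\ge(1-CN^{-40})\sum_{Nr'\le k<n}|q_YP_k|^2e^{-2NQ}.
\]
On $\Omega$, the function $\gamma$ dominates a function of bounded $C^2$ norm
that equals $-\widetilde G$ in a fixed collar of $\partial D_r$. By
\eqref{eq:H3}, the $k$th term contributes at least
$\omega_{k/N}(\gamma)-C/N$ to $\int_\Omega\gamma\rho\,dA$. Comparison of the
sum with an integral now gives
\[
	\Ew\,\nu(\gamma)\ge-C-N\int_r^{r'}\omega_y(\gamma)\,dy
	\ge-C-CN(r'-r)^2 .
\]
Since $N\eta^2=A\log N$, both assertions follow.
\end{proof}

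The second fact is that the peaks of $e^v$ increase a local integral by a
factor of about $\Lambda^{1/2}$, and that no holomorphic factor can avoid
them. For $\xi\in\partial D_{t-w/2}$, let $B_\xi=B(\xi,c_1w)$, with $c_1$ a
small constant, and put
\[
	\mathcal C(\xi)=\inf\biggl\{\int_{B_\xi}|p|^2e^v\,dA:\
	p\text{ holomorphic on }B_\xi,\ p(\xi)=1\biggr\}.
\]

\begin{lemma}[Local lower bound]\label{lem:local}
Uniformly in $\xi\in\partial D_{t-w/2}$,
\[
	\Ew\log\mathcal C(\xi)\ge\Ew\,v(\xi)+\log(w^2\Lambda^{1/2})-C\log L .
\]
\end{lemma}

The proof is in Appendix~\ref{app:local}.

\begin{proposition}[Lower bound]\label{prop:lower}
If $z$ is $\epsilon$-deep in $D_t$, then $\Ew\log S_X(z)\ge L-C\log L$.
\end{proposition}
\begin{proof}
The measure $\varpi=\varpi_{t-w/2,z}$ has bounded density in arclength. Each
point of the plane thus lies in $B_\xi$ for a set of $\xi$ of
$\varpi$-measure at most $Cw$. If $p(z)=1$, then \eqref{eq:W}, Jensen's
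inequality and subharmonicity of $\log|p|$ give
\[
	\int_{D_t}|p|^2W\,dA\ge\frac{c\sqrt N}{w}\,\varpi\bigl(|p|^2\mathcal C\bigr)
	\ge\frac{c\sqrt N}{w}\exp\varpi(\log\mathcal C).
\]
Take logarithms and apply Lemmas~\ref{lem:mean} and~\ref{lem:local}. The
resulting constant is $\sqrt N\,w\,\Lambda^{1/2}=\Lambda$.
\end{proof}

\subsection{Combining the estimates}\label{sec:combine}
Modify the chain by conditioning $X_0$ to be good, and then conditioning each
transition to produce a good configuration. By Lemma~\ref{lem:good}, this
changes the law by $O(N^{-11})$ in total variation. We write $\E$ for
expectation in the modified chain.

The preceding estimates transfer to this chain. Expectations of nonnegative
variables increase by a factor at most $1+O(N^{-12})$. Our lower bounds concern
variables that are at most $CN$ when $Z\subset\Omega$, so they change by $o(1)$.

Put $u_j=v_j-v_{j-1}$. For $j\ge2$ and $z$ that is $\epsilon$-deep in
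$D_{t_{j-1}}$, Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\[
	\E\bigl(\log S_{X_{j-1}}(z)-L\bigr)^+\le C,\qquad
	\E\bigl(L-\log S_{X_{j-1}}(z)\bigr)^+\le C\log L .
\]
Lemma~\ref{lem:drop} and the inequality $x^+\le e^x$ then yield
\begin{equation}\label{eq:step}
	\E\bigl(u_j(z)+L\bigr)^+\le C\log L,\qquad
	\E\,(\chi_{\epsilon/2}*u_j)(z)\ge-L-C .
\end{equation}
For $j=1$, the second expectation is at least $-C\log N$.

We first dispose of the exterior. For $r\ge t_j$ in the range of the flow,
$\omega_r(v_j)=2\sum_{x\in X_j}g_r(x)\ge0$. Goodness then gives
$\omega_r(|v_j|)\le2B\log N$. For each compact set $K$, it follows that
\begin{equation}\label{eq:outside}
	\int_{K\setminus D_{t_j}}|v_j|\,dA\le C_K\log N .
\end{equation}

Next consider the initial field. The intensity of $X_0$ on $D_1$ is at most
$2N\Delta Q+C$, by the upper bound in Lemma~\ref{lem:density}. Green's formula
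gives
\[
	\int_{D_1}v_0\,dA=\int_{D_1}\varpi_{1,y}(v_0)\,dA(y)-\nu_0(\mathcal G),
\]
where $\mathcal G\ge0$ is bounded and supported in $D_1$. The first term is
$O(\log N)$, because $\int\varpi_{1,y}\,dA(y)\le C\omega_1$. Also
$\E\,\nu_0(\mathcal G)\le C$. Since $v_0\le B\log N$, we obtain
\begin{equation}\label{eq:initial}
	\E\int_{D_1}|v_0|\,dA\le C\log N .
\end{equation}

Set $e=(w/L)v_J+a_{t_J}$. For $z\in D_{t_J}$, let $i\ge1$ be the first index
for which $z$ is $\epsilon$-deep in $D_{t_i}$, or $i=J$ if there is none. Then
\[
	v_J(z)\le B\log N+\sum_{j>i}u_j(z),\qquad
	(J-i)w\ge a_{t_J}(z)-C_2\epsilon-w,
\]
with $C_2$ independent of $\epsilon$. By \eqref{eq:step} and \eqref{eq:scales},
$\E\,e(z)^+\le C_2\epsilon+o(1)$ uniformly in $z$. Since $\epsilon$ is
arbitrary,
\begin{equation}\label{eq:upper-final}
	\E\int_{D_{t_J}}e^+\,dA\longrightarrow0 .
\end{equation}

It remains to bound one positively weighted integral of $e$ from below. Put
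$\bar\varpi_r=\int\chi^0(y)\varpi_{r,y}\,dA(y)$. Suppose that
$t_{i-1}\le r\le t_i$ with $1\le i\le J$. For $j>i$, the function $u_j$ is
subharmonic on $D_r$, by \eqref{eq:u-inside}. Hence
$\bar\varpi_r(u_j)\ge\int\chi^0u_j\,dA$. Lemma~\ref{lem:mean} and
\eqref{eq:step} give
\[
	\E\,\bar\varpi_r(v_J)\ge-C\log N-(J-i)(L+C).
\]
On $\partial D_r$, we have $a_{t_J}=t_J-r\ge(J-i)w$. Thus
$\E\,\bar\varpi_r(e)\ge-o(1)$, uniformly in $r\in[1,t_J]$.

For the initial droplet, let $R_y:D_1\to\mathbb D$ be a Riemann map with
$R_y(y)=0$. Put $k_0=\int\chi^0(y)|R_y'|^2\,dA(y)$. This is a probability
density on $D_1$, bounded above and below. Subharmonicity gives
$\int k_0u_j\,dA\ge\int\chi^0u_j\,dA$ for every $j\ge1$. By \eqref{eq:step} and
\eqref{eq:initial}, $\E\int k_0e\,dA\ge-o(1)$.

The measure $k_0\,dA+\int_1^{t_J}\bar\varpi_r\,dr$ is comparable to area on
$D_{t_J}$. The last two bounds and \eqref{eq:upper-final} therefore imply
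$\E\int_{D_{t_J}}|e|\,dA\to0$. Together with \eqref{eq:outside} and
$t_J\to T$, this proves \eqref{eq:main-field}. Integration against $\Delta f$
gives \eqref{eq:main}. \qed

\begin{remark}[Quantitative form for one batch]
The two bounds in \eqref{eq:step} give, in the modified chain,
\[
	\E\bigl|(\chi_{\epsilon/2}*u_j)(z)+\log(M^2/N)\bigr|\le C\log\log(M^2/N)
\]
for $2\le j\le J$ and $z$ that is $\epsilon$-deep in $D_{t_{j-1}}$. The drop
caused by a batch is thus the same throughout the interior, up to this error.
\end{remark}

\section{Small batches for the Gaussian weight}\label{sec:gauss}

When $M\lesssim\sqrt N$, a layer is no thicker than the spacing between
points, and the preceding proof does not apply. For the Gaussian weight, a
packing argument shows that a correction of order at least $\sqrt N$ persists.

\begin{theorem}[Small batches]\label{thm:small}
Let $Q=|z|^2/2$ and $T>1$. There are $c_0,c,C>0$ such that, whenever
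$1\le M\le c_0\sqrt N$,
\[
	c\sqrt N\le N\int|z|^2d\mu_{t_J}-\sum_{x\in X_J}|x|^2\le C\sqrt{N\log N}
\]
with probability tending to one.
\end{theorem}

In this section we rescale to the weight $d\lambda=e^{-|z|^2}dA$. For a unit
vector $f=\sum_{k<n}\alpha_kz^k/\sqrt{k!}$, put
\[
	\kappa_n(f)=n-\int|z|^2|f|^2d\lambda=\sum_{k<n}(n-1-k)|\alpha_k|^2\ \ge0 .
\]
A point sampled from $|f|^2\lambda$ can land near a zero of $f$ only at a cost
in $\kappa_n$.

\begin{lemma}\label{lem:zeros}
For $R\ge1$ and $\delta>0$, there is $C$ such that, for large $n$ and every
such $f$,
\[
	\int_{\{\dist(z,f^{-1}(0))\le R\}}|f|^2d\lambda
	\le\delta+C\,\frac{\kappa_n(f)}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Write $f=f_1+f_2$, where $f_1$ contains the modes with
$n-1-k\le\epsilon\sqrt n$, and $\epsilon\le1$. Then
$\|f_2\|^2\le\kappa_n(f)/(\epsilon\sqrt n)$. Let
$\mathcal R=\{||z|-\sqrt n|\le b\}$. Monomials are orthogonal on radial sets,
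so Chebyshev's inequality gives $\int_{\mathcal R^c}|f_1|^2d\lambda\le2/b^2$.

Put $\psi_i=f_i/z^{n-1}$. If $z\in\mathcal R$ lies within $R$ of a zero of $f$,
the submean inequality gives
\[
	|\psi_1(z)+\psi_2(z)|^2
	\le C_R\int_{B(z,R+1)}\bigl(|\psi_1'|^2+|\psi_2|^2\bigr)dA .
\]
The weight $|z|^{2n-2}e^{-|z|^2}$ varies by a bounded factor on these disks.
Moreover, $\|z^n\psi_1'\|^2\le\epsilon^2n$. The integral in the lemma is
therefore at most $4/b^2+C_{b,R}(\epsilon^2+\|f_2\|^2)$. Choose $b$ and then
$\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $n=n_J$ and $\mathcal D=n(n+1)/2-\sum_{X_J}|x|^2$. We must show that
$cN^{3/2}\le\mathcal D\le CN^{3/2}\sqrt{\log N}$. Under $\Prob_n$, the sum
$\sum|x|^2$ has the gamma law of shape $n(n+1)/2$. By
\eqref{eq:density-bound},
\[
	\Prob(\mathcal D>y)\le n!\,e^{-y^2/(n(n+1))}.
\]
This proves the upper bound, both in probability and in expectation.

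Put $\mathcal D_j=Mn_j-\sum_{Z_j}|x|^2$ and
$\kappa_j=\E[\mathcal D_j\mid X_{j-1}]\ge0$. Let $\mathcal N_j$ count the points
of $Z_j$ that lie within $R$ of another point of $X_j$. Given all the other
points of $X_j$, a labelled point of $Z_j$ has law $|f|^2\lambda$, where $f$ has
degree $n_j-1$ and vanishes at those points. Lemma~\ref{lem:zeros} gives
\[
	\E[\mathcal N_j\mid X_{j-1}]\le M/4+C_R\,\kappa_j/\sqrt N .
\]
With probability tending to one, all new points lie in $B(0,2\sqrt n)$. Those
not counted by any $\mathcal N_j$ are $R$-separated. For a large fixed $R$,
there are at most $JM/4$ of them, so $\sum_j\mathcal N_j\ge3JM/4$. The martingale
$\sum_j(\mathcal N_j-\E[\mathcal N_j\mid X_{j-1}])$ has variance at most
$JM^2=o(N^2)$. Hence $\sum_j\kappa_j\ge c'N^{3/2}$ with probability tending to
one, where $c'$ does not depend on $c_0$.

Now
\[
	\mathcal D=\Bigl(\frac{N(N+1)}2-\sum_{X_0}|x|^2\Bigr)
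	+\sum_j\mathcal D_j-\frac{JM(M-1)}2 .
\]
The first term is centered and has variance $O(N^2)$. The last is at most
$Tc_0N^{3/2}$ in absolute value. In particular,
$\E\sum_j\kappa_j\le CN^{3/2}\sqrt{\log N}$. The variance bound for projection
processes gives
\[
	\operatorname{Var}(\mathcal D_j\mid X_{j-1})
	\le\E\Bigl[\sum_{Z_j}(|x|^2-n_j)^2\Bigm|X_{j-1}\Bigr]\le n(\kappa_j+M).
\]
Indeed, the mode $z^k$ contributes $(n_j-1-k)^2+k+1$ to the second moment.
Thus $\sum_j(\mathcal D_j-\kappa_j)$ has variance $o(N^3)$. Taking $c_0$ small
proves the lower bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a regular analytic flow and $\sqrt{N\log N}\ll M\ll N$, repeated quenched
growth follows Laplacian growth but does not produce an equilibrium spectrum.
Every batch after the first lowers the interior potential by $\log(M^2/N)$, to
leading order. The drops accumulate to the correction in
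Theorem~\ref{thm:main}. The confining potential enters the limit only through
the shapes of the droplets.

Our results for smaller batches are less complete. Theorem~\ref{thm:small}
treats only the Gaussian weight and one statistic, and its bounds differ by a
factor $\sqrt{\log N}$. We have not determined the order of the correction in
the window $c_0\sqrt N<M\lesssim\sqrt{N\log N}$. We expect a crossover at
$M\asymp\sqrt N$, with a correction of exact order $\sqrt N$ below it. The
fluctuations around the limit \eqref{eq:main} also remain open.

\appendix
\section{Local estimates inside one layer}\label{app:local}

We keep the one-step notation of Section~\ref{sec:proof}. Let
$\mathcal A=D_{t-w/4}\setminus D_{t-3w/4}$. Choose $c_1$ so that
$B(\xi,4c_1w)\subset\mathcal A$ for $\xi\in\partial D_{t-w/2}$, and
$B(z,c_1w)\subset D_t\setminus D_{s+5\eta}$ for $z\in\mathcal A$. Fix
$\xi\in\partial D_{t-w/2}$ and the scales
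\[
	r_0=N^{-1/2}L^4\ \ll\ r_1=wL^{-6}\ \ll\ r_2=wL^{-2}.
\]

\subsection{The density and its exponential moments}
Consider smooth real functions $\psi$ supported in $B(\xi,3c_1w)$ with
\begin{equation}\label{eq:class}
	|\psi|\le CL,\qquad |\nabla^k\psi|\le C\varrho^{-k}\quad(k=2,3,4),\qquad
	\varrho(x)=r_0+\min_{i=1,2}|x-z_i|,
\end{equation}
for some $z_1,z_2\in B_\xi$. For $\psi=0$ we may instead take $\varrho=w$.

\begin{lemma}\label{lem:density}
On $B(\xi,3c_1w)$, the $M$-point ensemble of $e^\psi\sigma$ has intensity
\[
	\rho_\psi=2N\Delta Q-\Delta\psi+O(1+N^{-1}\varrho^{-4}).
\]
The intensity of $\Prob_N$ is at most $2N\Delta Q+C$ on $D_1$.
\end{lemma}
\begin{proof}
Put $\Phi=2NQ-\psi$ and $b=\Delta\Phi(z)\asymp N$. The intensity at $z$ is the
supremum of $|f(z)|^2e^{-\Phi(z)}/\int_\Omega|f|^2e^{-\Phi}dA$ over
$f\in q_Y\Poly_{<M}$. Write
\[
	\Phi(z+x)=\Phi(z)+2\operatorname{Re}h(x)+b|x|^2+E(x),
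\]
where $h$ is the holomorphic quadratic Taylor term and $h(0)=0$. For
$|x|\le c_1w$, we have $|E|\le b|x|^2/2$. If also $|x|\le\varrho(z)/2$, then
$E=O((N+\varrho^{-3})|x|^3)$, and $E$ differs from an odd function by
$O((N+\varrho^{-4})|x|^4)$. Expanding $e^{-E}$ gives
\begin{equation}\label{eq:peak}
	\int_{|x|\le c_1w}e^{-b|x|^2-E(x)}dA
	=\frac1b\Bigl(1+O\bigl(N^{-1}+(N\varrho^2)^{-2}\bigr)\Bigr).
\end{equation}
The same holds with $E$ replaced by its mean over circles.

Jensen's inequality on circles, applied to $\log|fe^{-h}|^2-E$, now gives the
upper bound. It uses only that $f$ is holomorphic near $z$. With a small fixed
radius in place of $c_1w$, it also proves the assertion about $\Prob_N$.

For the lower bound, multiply $e^h$ by a cutoff that is supported in
$B(z,c_1w)$ and equals one on half of this disk. Apply Lemma~\ref{lem:glue}.
The correction has relative norm $O(e^{-c\Lambda})$. It is holomorphic near
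$z$, so its value at $z$ is negligible by the submean inequality. The result
lies in $q_Y\Poly_{<M}$, and \eqref{eq:peak} bounds its norm.
\end{proof}

No point of $Y$ lies in $\mathcal A$. Integrating the derivative of
$\log\Ew e^{y\nu(\psi)}$ over $0\le y\le1$ therefore gives
\begin{equation}\label{eq:laplace}
	\log\Ew e^{\nu(\psi)}=\frac12\int|\partial\psi|^2dA
	+O\bigl(\|\psi\|_{L^1}+L^{-7}\bigr).
\end{equation}
Here we used $\int|\psi|N^{-1}\varrho^{-4}dA\le CL/(Nr_0^2)=CL^{-7}$.

\subsection{Proof of Lemma~\ref{lem:local}}
Let $\theta$ be a cutoff on the scale $w$, supported in $B(\xi,3c_1w)$ and
equal to one on $2B_\xi$. Put
\[
	\tilde v(z)=\int\log\frac{|z-x|^2}{w^2}\,\theta(x)\,d\nu(x),\qquad
	\tilde v_r=\chi_r*\tilde v .
\]
The difference $v-\tilde v$ is harmonic on $2B_\xi$ and can be absorbed into
$p$. Thus
$\log\mathcal C(\xi)=v(\xi)-\tilde v(\xi)+\log\widetilde{\mathcal C}$, where
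$\widetilde{\mathcal C}$ is the same infimum with weight $e^{\tilde v}$.
Lemma~\ref{lem:density} with $\psi=0$ gives $\Ew\,\tilde v(\xi)=O(1)$. It
remains to bound $\Ew\log\widetilde{\mathcal C}$.

For $z\in B_\xi$ and $r_0\le r\le c_1w$, formula \eqref{eq:laplace} gives
\begin{equation}\label{eq:negative}
	\Ew e^{-\tilde v_r(z)}\le Cw/r,
\end{equation}
and the same holds with the mollifier $\chi'$. Jensen's inequality for
$\chi=\chi'*\chi'$ gives
\[
	\sup_{\frac12B_\xi}e^{-\tilde v_{r_1}}
	\le Cr_1^{-2}\int_{B_\xi}e^{-\chi'_{r_1}*\tilde v}\,dA .
\]
The right side has mean at most $CL^{18}$. Hence, with probability
$1-O(L^{-3})$,
\begin{equation}\label{eq:event1}
	e^{\tilde v_{r_1}}\ge L^{-21}\qquad\text{on }\tfrac12B_\xi .
\end{equation}

Next put $\psi_z=\ell_{z,r_0}-\ell_{z,r_1}\le0$ and
$m(z)=e^{\nu(\psi_z)}=e^{\tilde v_{r_0}(z)-\tilde v_{r_1}(z)}$. The function
$\psi_z$ is supported in $B(z,r_1)$, and
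$\mathcal E=\frac12\int|\partial\psi_z|^2dA=\log(r_1/r_0)+O(1)$.
By \eqref{eq:laplace},
\[
	\Ew\,m(z)=e^{\mathcal E}(1+O(L^{-7})),\qquad
	\Ew\,m(z)m(z')=e^{2\mathcal E+\Gamma(z,z')}(1+O(L^{-7})),
\]
where $\Gamma(z,z')=-\int\psi_z\Delta\psi_{z'}\,dA$. This covariance vanishes for
$|z-z'|\ge2r_1$. Otherwise, it is at most
\[
	\int|\psi_z|\,\chi_{r_0}(\cdot-z')\,dA\le2\log\frac{r_1}{r_0+|z-z'|}+C .
\]
For a disk $B'\subset\frac12B_\xi$ of radius $r_2$, the variance of
$\int_{B'}m\,dA$ divided by its squared mean is therefore at most
$CL(r_1/r_2)^2+CL^{-7}\le CL^{-7}$. There are $O(L^4)$ such disks with centers
on a grid of mesh $r_2$. With probability $1-O(L^{-3})$, all of them satisfy
\begin{equation}\label{eq:event2}
	\int_{B'}m\,dA\ge c\,r_2^2\,\frac{r_1}{r_0}=c\,w^2\Lambda^{1/2}L^{-14}.
\end{equation}

Assume \eqref{eq:event1} and \eqref{eq:event2}, and let $p(\xi)=1$. Jensen's
inequality and subharmonicity give
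$\chi_r*(|p|^2e^{\tilde v})\ge|p|^2e^{\tilde v_r}$. Thus, for $r=r_0$ and
$r=r_1$,
\begin{equation}\label{eq:jensen-local}
	\mathcal J:=\int_{B_\xi}|p|^2e^{\tilde v}dA
	\ge\int_{\frac12B_\xi}|p|^2e^{\tilde v_r}dA .
\end{equation}
If $|p|>\Lambda$ somewhere in $\frac14B_\xi$, the choice $r=r_1$ and the submean
inequality give $\mathcal J\ge cw^2\Lambda^2L^{-21}$.

Otherwise, the maximum $\mathsf M(r)$ of $|p|$ on the closed disk of radius $r$
about $\xi$ lies in $[1,e^L]$ for $r\le c_1w/4$. Divide this range into
$\lceil L\rceil$ intervals of length $l\asymp w/L$. On one of them,
$\mathsf M(r+l)\le e\,\mathsf M(r)$. By Schwarz's lemma, $|p|\ge1/2$ on the disk
of radius $l/20$ about a point where $\mathsf M(r)$ is attained. This disk
contains one of the disks $B'$. The choice $r=r_0$ in \eqref{eq:jensen-local}
now gives $\mathcal J\ge cw^2\Lambda^{1/2}L^{-35}$.

Thus $\widetilde{\mathcal C}\ge cw^2\Lambda^{1/2}L^{-35}$ with probability
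$1-O(L^{-3})$. In every case, Jensen's inequality gives
$\widetilde{\mathcal C}\ge cw^2\exp\tilde v_{c_1w}(\xi)$, and the negative part
of this exponent has bounded mean by \eqref{eq:negative}. It follows that
$\Ew\log\widetilde{\mathcal C}\ge\log(w^2\Lambda^{1/2})-C\log L$. \qed

\end{document}
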